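# A Dichotomy for the $K$-Template Traveling Salesman Problem with Jobs that Change Templates

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the $K$-template TSP of Van der Veen, Woeginger and Zhang, passing from job $i$ to job $j$ takes time $a_i$ if both use the same template and time $b_j$ otherwise. We ask which other rules for choosing between $a_i$ and $b_j$ keep the problem tractable. Jobs may start on one template and end on another, and a fixed 0/1 matrix $P$ says which ends and starts on a common template are compatible. If $P$ has a $2\times2$ submatrix with exactly three ones, the problem is APX-hard, even for times in $\{0,1,2,3\}$. For every other $P$ we give a randomized pseudo-polynomial algorithm and, for nonnegative times, a randomized fully polynomial approximation scheme. For these $P$, the variant in which $b_j$ may always be paid instead of $a_i$ is solved deterministically in $O(n\log n)$ time. As an application we classify all rules that compare two state vectors coordinate by coordinate. Equality tests and their negations admit randomized pseudo-polynomial algorithms, and all other such rules are strongly NP-hard.

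**Keywords**: Single Machine Scheduling, Traveling Salesman Problem, Solvable Cases, Complexity Dichotomy.

# 1 Introduction

A single machine has to process $n$ jobs in a cyclic order of our choice. Each job needs a fixture, called a *template*. The change-over from job $i$ to job $j$ is of one of two kinds.

(R1) If $j$ can continue with what $i$ leaves on the machine, the change-over is *on-line* and takes the removal time $a_i$.

(R2) Otherwise it is *off-line* and takes the set-up time $b_j$.

Van der Veen, Woeginger and Zhang [12] considered the case where every job has one of $K$ templates and (R1) applies exactly to jobs with the same template. They solved the resulting Traveling Salesman Problem (TSP) in $O(n\log n)$ time.

Their matrix is one of many that are assembled from a row vector and a column vector according to a pattern. Another is the matrix $\max\{a_i,b_j\}$, a classical solvable case due to Gilmore and Gomory [8]. Our question is: *for which patterns is the TSP tractable, whatever the vectors $a$ and $b$ are?*

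We enlarge the model of [12] in two ways. A job may end on a template other than the one it starts on. Moreover, a template can be left in several conditions and requested in several conditions, and a fixed 0/1 matrix $P$ records which of these fit together. The number $K$ of templates is part of the input. Besides the *strict* problem given by (R1) and (R2), we study the *flexible* problem, in which an off-line change-over is always permitted. It models a shop that keeps spare copies of its templates.

Call $P$ *rectangular* if it has no $2\times 2$ submatrix with exactly three ones. Our main result, Theorem 8.1, shows that this is the dividing line.

- For rectangular $P$, the flexible problem is solvable in $O(n\log n)$ time.
- For rectangular $P$, the strict problem has a randomized pseudo-polynomial algorithm and, for nonnegative data, a randomized fully polynomial approximation scheme.
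- For every other $P$, both problems are APX-hard.

We also prove that the threshold pattern of Gilmore and Gomory becomes strongly NP-hard once $a$ and $b$ are chosen independently of it. We do not obtain an exact polynomial algorithm for the strict rectangular problem with numbers written in binary. On the instances of [12], the algorithm of [12] remains the better one.

In [12] the length of a tour is a sum of convex functions, one for each template. Once jobs change templates, a subtour can pass through many templates, and they can no longer be treated separately. Our main tool replaces this separation. We show that all connectivity requirements, for all numbers of on-line change-overs at once, are described by a single cographic matroid.

Solvable cases of the TSP are surveyed in [2]. Among the cases that rest on Euler tours, the closest to ours after [12] are the following. Ball and Magazine [1] sequence insertions by a robot arm. Gusfield *et al.* [9] solve the TSP on a class of digraphs that includes the weighted binary de Bruijn graphs. Dorn *et al.* [6] study Eulerian extension with costs on the added arcs, which is NP-hard in general. We are not aware of earlier work on the question above.

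We borrow several ideas. The greedy selection with one corrective exchange comes from [12], and patching along a spanning tree comes from [8]. Our contraction algorithm is modeled on the branching algorithm of Edmonds [7] as implemented by Tarjan [11]. The algebraic step is the method of Camerini, Galbiati and Maffioli [3]. Lemma 3.1(ii) is of the same kind as the results of Carraher and Hartke [4] on Euler tours without monochromatic transitions.

Section 2 fixes the notation. Sections 3 and 4 develop the combinatorial structure, and Sections 5 and 6 treat the flexible and the strict problem. Section 7 contains the hardness proofs. Section 8 gives the main theorem and its application, and Section 9 concludes.

# 2 The Template TSP with a Compatibility Matrix

An instance has jobs $1,\dots,n$, where $n\ge3$. Job $j$ has a start template $s(j)$, an end template $t(j)$, a column $\mathrm{col}(j)$ and a row $\mathrm{row}(j)$ of $P$, and numbers $a_j,b_j$. The pair $(i,j)$ is *compatible* if
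$$t(i)=s(j)\quad\text{and}\quad P[\mathrm{row}(i),\mathrm{col}(j)]=1 .$$
The strict problem is the TSP with distances
$$d[i,j]=\begin{cases}a_i&\text{if $(i,j)$ is compatible,}\\ b_j&\text{otherwise.}\end{cases}$$
In the flexible problem a compatible pair has distance $\min\{a_i,b_j\}$. Equivalently, a solution is a tour in which some compatible change-overs are declared on-line and all others are off-line. The problem of [12] is the strict problem with $P=[1]$ and $s=t$.

If $P$ is rectangular, its ones form all-one blocks with disjoint rows and disjoint columns. Regard each pair (template, block) as a new template, and give a private template to every end in a zero row and every start in a zero column. After this renaming, $(i,j)$ is compatible if and only if $t(i)=s(j)$. *We assume this form in Sections 3 to 6.* Unused templates are dropped, so $K\le2n$.

**Example.** Let $n=5$, $K=3$, $P=[1]$ and
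$$s=[1\ 2\ 1\ 2\ 3],\quad t=[1\ 2\ 2\ 1\ 1],\quad a=[1\ 1\ 6\ 4\ 9],\quad b=[9\ 9\ 3\ 4\ 0].$$
The strict distance matrix is
$$D=\begin{bmatrix}1&9&1&4&0\\9&1&3&1&0\\9&6&3&6&0\\4&9&4&4&0\\9&9&9&4&0\end{bmatrix}.\qquad\square$$

# 3 The Combinatorial Structure of Selections

Let $I_k=\{i:t(i)=k\}$, $O_k=\{j:s(j)=k\}$ and $m_k=\min\{|I_k|,|O_k|\}$. A *selection* is a pair $(A,B)$ of sets of jobs with
$$|A\cap I_k|=|B\cap O_k|=:x_k\qquad\text{for all }k.$$
We call $x$ its *vector*. Its cost is $\sum_{i\in A}a_i+\sum_{j\notin B}b_j$. Every solution has a selection whose cost is its length: $A$ consists of the jobs left on-line, and $B$ of the jobs entered on-line. Put
$$\lambda=n-\sum_k x_k,\qquad z_k=|I_k|+|O_k|-2x_k .$$
Thus $\lambda$ counts the off-line change-overs, and $z_k$ counts the off-line ends and starts at template $k$. A strict tour has $z_k\le\lambda$ for all $k$.

Solutions with $\lambda=0$ are the Euler tours of the digraph with arcs $(s(j),t(j))$. They all have length $\sum_i a_i$, and one is found in linear time if it exists. It remains to deal with $\lambda\ge1$.

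The digraph $G(A,B)$ has a *root* $\rho$ and one vertex for each template with $x_k\geq1$. Job $j$ is an arc. Its tail is $s(j)$ if $j\in B$ and $\rho$ otherwise. Its head is $t(j)$ if $j\in A$ and $\rho$ otherwise. This digraph is *balanced*: each in-degree equals the out-degree. Connectivity is always meant in the undirected sense.

For a template $h$, the digraph $G_h(A,B)$ arises by splitting $\rho$ into two roots. The root $\rho_1$ is the head of the jobs $j\notin A$ with $t(j)\ne h$ and the tail of the jobs $j\notin B$ with $s(j)=h$. The root $\rho_2$ takes the other arc ends at $\rho$. A root of $G_h$ without arcs is dropped. If $z_h=\lambda$, then $\rho_1$ has in-degree and out-degree $|O_h|-x_h$, so $G_h$ is balanced.

**Lemma 3.1** *Let $(A,B)$ be a selection with $\lambda\ge1$.*

*(i) It belongs to a flexible solution if and only if $G(A,B)$ is connected.*

*(ii) If $z_k\le\lambda-2$ for all $k$, it belongs to a strict tour if and only if $G(A,B)$ is connected.*

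*(iii) If $z_h=\lambda$, it belongs to a strict tour if and only if $G_h(A,B)$ is connected.*

*A solution can be constructed in $O(n)$ time in case (i), and in polynomial time in the other cases.*

Proof. (i) The flexible solutions with this selection are the Euler tours of $G(A,B)$. The off-line change-overs are the passages through $\rho$.

(ii) Necessity follows from (i). Conversely, take an Euler tour. Describe a passage through $\rho$ from job $i$ to job $j$ by the pair $(t(i),s(j))$, and call it *bad* if the two entries agree. It suffices to show that the number of bad passages can be reduced as long as it is positive.

Let $J_0=(k,k)$ be bad. At most $z_k-1\le\lambda-3$ passages contain $k$. Hence there are three passages $J_p=(t_p,s_p)$, $p=1,2,3$, that avoid $k$. Number them in their order after $J_0$. For $p<q$, interchange the part of the tour between $J_0$ and $J_p$ with the part between $J_p$ and $J_q$. This replaces $J_0,J_p,J_q$ by
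$$(k,s_p),\quad(t_q,k),\quad(t_p,s_q).$$
The number of bad passages drops unless $t_p=s_q$ and neither $J_p$ nor $J_q$ is bad. If it dropped for none of the three pairs, then $t_2=s_3=t_1=s_2$. So $J_2$ would be bad, a contradiction.

(iii) In a strict tour with $z_h=\lambda$, every off-line change-over has exactly one side at $h$. It therefore passes through $\rho_1$ or $\rho_2$, and the tour is an Euler tour of $G_h$. Conversely, every passage through $\rho_1$ or $\rho_2$ joins two different templates. □

List $I_k$ as $i_{k,1},i_{k,2},\dots$ by nondecreasing $a$, and $O_k$ as $j_{k,1},j_{k,2},\dots$ by nonincreasing $b$. The *greedy selection* $S(x)$ takes the first $x_k$ jobs of both lists for every $k$. Its cost is $\sum_kf_k(x_k)$, where
$$f_k(u)=\sum_{\ell\le u}a_{i_{k,\ell}}+\sum_{\ell>u}b_{j_{k,\ell}}\qquad(0\le u\le m_k).$$

Let $u=x_k\geq1$. There are up to two *exchanges* at $k$.

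- If $u<|I_k|$, replace $i_{k,u}$ by $i_{k,u+1}$ in $A$, at cost $a_{i_{k,u+1}}-a_{i_{k,u}}\geq0$.
- If $u<|O_k|$, replace $j_{k,u}$ by $j_{k,u+1}$ in $B$, at cost $b_{j_{k,u}}-b_{j_{k,u+1}}\geq 0$.

An exchange swaps an arc end at $k$ with an arc end at a root. We view it as an edge between these two vertices.

In the next lemma $H$ stands for $G$, or for $G_h$ when $z_h=\lambda\geq1$. A *patch* is a set of exchanges that forms a spanning tree on the components of $H(S(x))$.

**Lemma 3.2**

*(i) If a set of exchanges forms a forest on the components of $H(S(x))$, then performing it merges exactly the components that the forest joins.*

*(ii) If $(A,B)$ has vector $x$ and $H(A,B)$ is connected, then there is a patch $F$ with $\mathrm{cost}(S(x))+\mathrm{cost}(F)\le\mathrm{cost}(A,B)$.*

Proof. (i) Different exchanges move different arc ends, so they can be performed one at a time. Each swaps the heads, or the tails, of two arcs in different components. A connected balanced digraph stays connected when one arc is deleted. Hence the two components merge, and the others are unchanged.

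(ii) Let $F_0$ contain the first exchange at $k$ whenever $A\cap I_k$ differs from the greedy set, and the second whenever $B\cap O_k$ does. Since the lists are sorted, each such difference costs at least as much as the corresponding exchange. The digraph $H(A,B)$ arises from $H(S(x))$ by moving arc ends along edges of $F_0$. Hence $F_0$ connects the components of $H(S(x))$ and contains a patch. □

# 4 From Selections to a Cographic Matroid

The components of $G(S(x))$ change with $x$. We now construct one graph that describes them for all $x$.

For $1\le\ell\le m_k$, the *link* $(k,\ell)$ leads from job $i_{k,\ell}$ to job $j_{k,\ell}$. At most one link leaves a job and at most one enters it. So the links divide the jobs into *canonical cycles* and *canonical paths*, where a path may be a single job.

**Definition 4.1** *The* chain graph *$\Gamma$ has a vertex for each canonical cycle and a root $\rho$. Let $v_{k,\ell}$ be the canonical cycle containing the link $(k,\ell)$, or $\rho$ if this link lies on a canonical path. Put $v_{k,m_k+1}=\rho$. For $1\le\ell\le m_k$ there is an edge $e_{k,\ell}$ between $v_{k,\ell}$ and $v_{k,\ell+1}$. The walk formed by $e_{k,1},\dots,e_{k,m_k}$ is the* chain *of $k$.*

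Loops and parallel edges may occur. Every chain ends at $\rho$, so $\Gamma$ is connected.

**Lemma 4.2** *The components of $G(S(x))$ correspond one-to-one to those of $\Gamma-\{e_{k,x_k}:x_k\geq1\}$. The component of $\rho$ corresponds to that of $\rho$, and the component of template $k$ to that of $v_{k,x_k}$.*

Proof. In $G(S(x))$ the head of $i_{k,\ell}$ equals the tail of $j_{k,\ell}$. This vertex is $k$ if $\ell\le x_k$, and $\rho$ otherwise. Hence a canonical cycle is a closed walk, and a canonical path is a closed walk through $\rho$.

Form a graph $\Lambda$ on the vertices of $G(S(x))$ and the canonical cycles. For each link $(k,\ell)$, join $v_{k,\ell}$ to $k$ if $\ell\le x_k$, and to $\rho$ otherwise. By the previous paragraph, $\Lambda$ and $G(S(x))$ have corresponding components.

The edges of $\Lambda$ that come from template $k$ tie together the two sets
$$\{k,v_{k,1},\dots,v_{k,x_k}\}\quad\text{and}\quad\{v_{k,x_k+1},\dots,v_{k,m_k},\rho\},$$
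where the first is absent if $x_k=0$. The chain of $k$ without $e_{k,x_k}$ ties together the same two sets, apart from the vertex $k$. □

We give template $k$ the following *options*.

- For $0\le u\le m_k$ there is a *plain* option of level $u$ and cost $f_k(u)$. If $u\ge1$, it *deletes* the edge $e_{k,u}$.
- For each $u\ge1$ at which an exchange exists, there is a *repaired* option of level $u$. Its cost is $f_k(u)$ plus the cost of the cheapest exchange.

An option that deletes no edge is *free*. A *choice* consists of one option per template. It is *feasible* if $\Gamma$ stays connected when its edges are deleted, that is, if these edges are independent in the cographic matroid of $\Gamma$.

**Lemma 4.3** *Fix a vector $x$.*

*(i) The exchanges of a feasible choice with levels $x$ contain a patch for $G(S(x))$.*

*(ii) Every patch $F$ for $G(S(x))$ gives a feasible choice with levels $x$ and cost at most $\mathrm{cost}(S(x))+\mathrm{cost}(F)$.*

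*Hence the cheapest feasible choice with levels $x$ costs as much as the cheapest selection with vector $x$ and connected $G$.*

Proof. By Lemma 4.2, an exchange at $k$ joins the component of $v_{k,x_k}$ to the component of $\rho$. The latter contains $v_{k,x_k+1}$. So the exchange has the same effect as restoring $e_{k,x_k}$. This proves (i). It also proves (ii), if we take repaired options at the templates where $F$ has an exchange and plain options elsewhere. The last statement follows from Lemma 3.2. □

Lemmas 3.2(i) and 4.2 hold for any ordering of the lists. So do parts (i) and (ii) of Lemma 4.3.

**Example** (continued). The canonical cycles are $Q_1=\{1\}$, $Q_2=\{2\}$ and $Q_3=\{3,4\}$. Template 1 has the chain $Q_1,Q_3,\rho$, and template 2 has the chain $Q_2,Q_3,\rho$. Template 3 has a single option, of cost 0. The other options have the following costs.

| template | plain 0 | plain 1 | plain 2 | repaired 1 | repaired 2 |
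|---|---|---|---|---|---|
| 1 | 12 | 4 | 5 | 7 | 10 |
| 2 | 13 | 5 | 7 | 10 | none |

□

# 5 A Contraction Algorithm for the Flexible Problem

By Lemmas 3.1(i) and 4.3, we have to find a cheapest feasible choice. To allow recursion we generalize this task slightly.

A *chain system* is a graph $\Gamma$ with a root $\rho$ whose edge set is partitioned into walks ending at $\rho$. These walks, called chains, cover all vertices and are grouped into *classes*. Each class has one option for each of its edges and at least one free option. A choice takes one option per class, and feasibility is defined as before. Initially each template is a class.

In every class fix a cheapest option, its *favorite*. Subtract its cost from all options of the class. This changes the cost of every choice by the same amount. Let $\Gamma^\circ$ be $\Gamma$ without the edges deleted by favorites. If $\Gamma^\circ$ is connected, the favorites are optimal.

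Otherwise let $U$ be the vertex set of a component of $\Gamma^\circ$ with $\rho\notin U$. A chain loses at most one edge in $\Gamma^\circ$. So a chain that meets $U$ is cut by the favorite of its class. Its part before the cut lies in $U$, and its part after the cut avoids $U$.

Let $C_1,\dots,C_p$ be the classes with such a chain. Let $g_q$ be the edge deleted by the favorite of $C_q$, and let $u_q$ be its end outside $U$. Then $g_1,\dots,g_p$ are all the edges leaving $U$. The graph $\Gamma[U]$ is connected, and its edges belong to $C_1,\dots,C_p$.

The *reduced system* lives on $\Gamma-U$, and it replaces $C_1,\dots,C_p$ by one class $C$. This class inherits their chains, shortened where they met $U$. It also inherits their options, with two changes:

- the options of $g_1,\dots,g_p$ and of the bridges of $\Gamma[U]$ are discarded;
- the options of the other edges of $\Gamma[U]$ become free.

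**Lemma 5.1** *The reduced system has the same optimal value as the original one. An optimal choice for it is lifted as follows: if $C$ takes an option inherited from $C_q$, then $C_q$ takes this option, and each $C_r$ with $r\neq q$ takes its favorite.*

Proof. The lifted choice has the same cost. It leaves $\Gamma-U$ connected, and it deletes at most one edge of $\Gamma[U]$, which is not a bridge. It also keeps $g_q$. So it is feasible.

Conversely, take a feasible choice for the original system. Let $o_q$ be the option of $C_q$, and let $D$ be the graph that remains. Call $q$ *good* if $o_q$ is not discarded and the component of $u_q$ in $D-U$ contains $\rho$ or some $u_r$ with $r\ne q$.

Suppose that no index is good. Let $\beta$ be the number of options $o_q$ that delete a bridge of $\Gamma[U]$. Then $D[U]$ has at least $\beta+1$ components. From each of them take a shortest path in $D$ to $\rho$. Its first edge is some $g_q$, so $o_q$ does not delete $g_q$. The path continues in $D-U$ until it reaches $\rho$ or re-enters $U$ through some $g_r$ with $r\ne q$. Since $q$ is not good, $o_q$ must delete a bridge of $\Gamma[U]$. Different components give different indices $q$. Hence $\beta\geq\beta+1$, which is absurd.

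So let $q$ be good. Give $C$ the option $o_q$, and keep the options of the other classes. The cost does not increase, since all costs are nonnegative. The remaining graph contains $D-U$ and all shortened chains of the classes $C_r$ with $r\ne q$. Hence it connects every such $u_r$ to $\rho$. As $q$ is good, it also connects $u_q$ to $\rho$. Finally, every vertex outside $U$ is joined in $D-U$ to $\rho$ or to one of $u_1,\dots,u_p$. So the choice is feasible. □

**Lemma 5.2** *A cheapest feasible choice can be found in $O(n\log n)$ time.*

Proof. Reduce the system until $\Gamma^\circ$ is connected. Each reduction removes a vertex, so there are at most $n$ of them. Only the new class needs a new favorite.

There are $O(n)$ options. Keep those of each class in a mergeable heap that supports adding a constant to all keys, as in [11]. Discarded options are marked and removed when they reach the top. This takes $O(n\log n)$ time in total.

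It remains to find the sets $U$. Call a position $(k,\ell)$ on a chain *low* if it lies before the current cut of that chain, and *high* otherwise. On an uncut chain all positions are high. Maintain by union-find the components formed by the edges between low positions. For each component store its number of high positions and a list of the chains whose low parts it contains.

A component with a high position is connected to $\rho$ in $\Gamma^\circ$. A component that avoids $\rho$ and has no high position is a component of $\Gamma^\circ$, and it can serve as $U$. A low position stays low until its vertex is removed, so it is processed only once. The bridges of $\Gamma[U]$ are computed just before $U$ is removed, in time linear in the size of $\Gamma[U]$. All this takes $O(n\log n)$ time.

The merges form a forest whose leaves are the templates. To lift the choice, go through the classes from newest to oldest. A class that has no option yet takes its favorite. It passes this option to all classes on the path down to the template that owns it. These paths are disjoint, so lifting takes $O(n)$ time. □

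**Example** (continued). The first favorites cost $4+5=9$. Removing $Q_1$ adds 1, and removing $Q_2$ adds 2. Now both edges between $Q_3$ and $\rho$ are deleted. Removing $Q_3$ merges the two classes and adds 2. The optimum 14 uses the repaired option of level 1 at template 1 and the plain option of level 2 at template 2. It corresponds to the flexible tour $(3,2,4,1,5)$. □

# 6 The Strict Problem and its Solution

In the strict problem the inequalities $z_k\le\lambda$ couple all templates. We handle them by prescribing $\lambda$. In this section $a$ and $b$ have entries in $\{0,\dots,W\}$.

A *subproblem* consists of a chain graph, a set of allowed options for each template, and a number $\lambda$. It asks for a cheapest feasible choice of allowed options whose levels sum to $n-\lambda$.

**Lemma 6.1** *A subproblem can be solved with probability at least $2/3$ in time polynomial in $n$ and $W$.*

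Proof. We follow [3]. Orient $\Gamma$ and take a matrix whose rows form a basis of its cycle space over $\mathbb Q$. Its columns represent the cographic matroid. Assign to each option $o$ a vector $\gamma_o$: the column of the edge that it deletes or, if $o$ is free, a unit vector in a new coordinate. A choice is feasible exactly if its $K$ vectors are linearly independent.

Put $\omega(o)=(n+1)\,\mathrm{cost}(o)+\mathrm{level}(o)$. Levels sum to at most $n$, so the total weight $\omega$ of a choice determines both its cost and its level sum.

Let $R$ be a matrix of indeterminates with $K$ rows, and let $\theta$ and the $\xi_o$ be further indeterminates. Consider the $K\times K$ matrix whose $k$-th column is $\sum_o\xi_o\theta^{\omega(o)}R\gamma_o$, summed over the allowed options of $k$. Its determinant is
$$\sum_{(o_1,\dots,o_K)}\theta^{\,\omega(o_1)+\dots+\omega(o_K)}\;\xi_{o_1}\cdots\xi_{o_K}\;\det\big(R\,[\gamma_{o_1}\cdots\gamma_{o_K}]\big).$$
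Different choices have different monomials in $\xi$. Hence the coefficient of $\theta^w$ is a nonzero polynomial if and only if some feasible choice has weight $w$. This polynomial has degree at most $2K$.

Substitute random integers for $\xi$ and $R$, and interpolate in $\theta$. By the Schwartz–Zippel lemma [10], this identifies the attainable weights with exponentially small error probability. A choice of the desired weight is then found by fixing one template at a time. □

When the root is split, we must also make sure that $\rho_1$ and $\rho_2$ are connected. A *box* is a set of vectors $x$ defined by lower and upper bounds on the entries.

**Lemma 6.2** *Fix any ordering of the lists, a template $h$, and a value $x_h<m_h$. The vectors $x$ with this entry for which $\rho_1$ and $\rho_2$ lie in one component of $G_h(S(x))$ form a union of $O(n^4)$ boxes. These boxes can be listed in polynomial time.*

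Proof. Call the link $(k,\ell)$ *active* if $\ell\le x_k$. The active links divide the jobs into cycles and paths, and we call these paths *runs*. In $G_h(S(x))$ a run is a walk from a root to a root.

Let $\mathcal C$ be the set of canonical cycles all of whose links at $h$ are active. This set is the same for all $x$ under consideration. If a cycle in $\mathcal C$ has an inactive link $(k,\ell)$, it falls into runs that start and end at templates other than $h$. Such a run leads from $\rho_2$ to $\rho_1$. So for each link $(k,\ell)$ on $\mathcal C$ with $k\neq h$ we list the box $x_k<\ell$.

For all other $x$, the jobs are divided into the cycles of $\mathcal C$ and runs. If the roots are connected, then $\mathcal C$ together with at most two runs connects them. This is clear if some run joins the two roots. Otherwise every run is a closed walk at one root. Take a shortest sequence of runs and cycles that leads from a run at $\rho_1$ to a run at $\rho_2$, consecutive members sharing a vertex. By minimality, all its inner members are cycles.

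A run is a subpath of a canonical path or cycle, so there are $O(n^4)$ candidate pairs of runs. For a given pair, require that both are runs and that all links on $\mathcal C$ are active. This is a system of bounds $x_k\ge\ell$ and $x_k<\ell$, and it determines the heads and tails of all jobs involved. We list this box if these jobs connect the roots. □

**Lemma 6.3** *An optimal strict tour can be found with probability at least $2/3$ in time polynomial in $n$ and $W$.*

Proof. We generate polynomially many subproblems. Every solution of a subproblem will give a strict tour of no greater cost, and the best of these tours will be optimal. Tours with $\lambda=0$ are checked directly. For $\lambda\ge1$ we distinguish three cases for an optimal tour, and we run the procedures for all of them.

**Case 1: $z_k\le\lambda-2$ for all $k$.** Try all $\lambda$. At template $k$ allow the options of level $u$ with $|I_k|+|O_k|-2u\le\lambda-2$. Lemmas 3.1(ii) and 4.3 show that these subproblems have the required properties.

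**Case 2: $z_h=\lambda$ for some $h$.** Try all $h$ and $x_h$. They determine $\lambda$, and at $h$ we allow only level $x_h$. If $x_h=m_h$, one root of $G_h$ is dropped and $G_h=G$. Then one subproblem suffices, by Lemmas 3.1(iii) and 4.3.

Now let $x_h<m_h$, and let $x$ be the vector of the optimal tour. By Lemmas 3.1(iii) and 3.2(ii), there is a patch $F$ for $G_h(S(x))$ such that $\mathrm{cost}(S(x))+\mathrm{cost}(F)$ is at most the optimum. Every exchange has a root as one of its ends. Hence the path $F'$ in the tree $F$ between the components of $\rho_1$ and $\rho_2$ has at most two edges.

Try all possibilities for $F'$, including the levels of the templates involved. Call these templates *frozen*. Perform each exchange of $F'$ by transposing the two jobs in their list. Let $S'$ denote the greedy selections for the new lists, and compute the chain graph and the options from these lists. At a frozen template allow only the plain option of the guessed level. Create one subproblem for each box of Lemma 6.2, allowing only levels in that box.

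Consider a solution of such a subproblem, with levels $x'$. The roots are connected in $G_h(S'(x'))$, so this digraph has the same components as $G(S'(x'))$. By Lemma 4.3(i), the chosen exchanges contain a patch for both. They lie at unfrozen templates and so have nonnegative costs. Lemmas 3.2(i) and 3.1(iii) now give a strict tour of no greater cost.

Conversely, let $F'$ be guessed correctly. By Lemma 3.2(i) the roots are connected in $G_h(S'(x))$, so $x$ lies in a listed box. Moreover, $F\setminus F'$ is a patch for $G(S'(x))$. The frozen templates lie in the root component, so this patch has no exchange at them. By Lemma 4.3(ii), the subproblem has a solution that costs at most the optimum.

**Case 3: $\max_k z_k=z_h=\lambda-1$.** Here $\lambda\ge2$, because $\sum_k z_k=2\lambda>0$. Exactly one off-line change-over $(i,j)$ has no side at $h$. Try all pairs $(i,j)$, and glue them into one job with the data $s(i),b_i,t(j),a_j$. Tours of the new instance correspond to tours that use $(i,j)$, and their lengths differ by the constant $d[i,j]$. For the right pair, the optimal tour falls under Case 2 in the new instance.

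We solve all subproblems by Lemma 6.1 and return the best tour found. □

**Example** (continued). The only feasible choice of cost at most 14 has $x=(1,2,0)$. Here $z_1=3>2=\lambda$, so no strict tour has this vector. The tour $(5,4,1,3,2)$ of length 15 is therefore optimal. It falls under Case 2 with $h=2$. □

# 7 The Hard Patterns

An instance of three-dimensional matching consists of triples in $X\times Y\times Z$, and it asks for the largest number $\nu$ of pairwise disjoint triples. Chlebík and Chlebíková [5] proved that approximating $\nu$ within the factor $95/94$ is NP-hard, even if every element lies in exactly two triples. In such an instance $|X|=|Y|=|Z|=q$, and there are $2q$ triples. Each triple meets at most three others, so $\nu\ge q/2$.

Let $P$ have a $2\times2$ submatrix with exactly three ones. We use only these two rows and columns. Call an end or a start *marked* if it uses the row or the column of the zero. An end and a start on the same template are then compatible unless both are marked.

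We introduce a template for each triple and for each element of $X\cup Y$. The jobs are as follows, where $T,T'$ denote the two triples that contain the element $w$.

- For $w\in X\cup Y$ there are three jobs $w\to T$, $T\to T'$ and $T'\to w$, all with $a=0$. The first has $b=1$, and the other two have $b=3$. If $w\in X$, their ends are marked. If $w\in Y$, their starts are marked.
- For $w\in Z$ there are two jobs $T\to T'$ and $T'\to T$, with $a=2$ and $b=1$.
- There are $4q$ *spare* jobs with $a=b=0$. Each starts and ends on a private template.

Nothing else is marked. On the template of a triple there is one start and one end for each of its three elements.

**Lemma 7.1** *There is a strict tour of length $4q-\nu$. From any flexible solution of length $L$ one can extract, in polynomial time, at least $4q-L$ disjoint triples.*

Proof. Take $\nu$ disjoint triples. For each such triple $T$, form the following string of jobs:

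1. the $Z$-job that ends on $T$;
2. the three jobs of its $Y$-element, going round from $T$ to $T$;
3. the three jobs of its $X$-element, likewise;
4. the $Z$-job that starts on $T$.

All change-overs inside this string are compatible. Including its set-up, the string costs 3. An uncovered element $w\in X\cup Y$ gives a string of three jobs starting on $w$, of cost 1. An uncovered element of $Z$ gives two single jobs, of total cost 2. There are at most $4q$ strings, and we separate them by spare jobs. The length of the tour is $3\nu+4(q-\nu)=4q-\nu$.

Now take a flexible solution, and charge each change-over $(i,j)$ to the template $s(j)$. A triple is charged 3 for each off-line $X$- or $Y$-start, 1 for an off-line $Z$-start, and 2 for an on-line $Z$-end. There are three possibilities.

- The triple is *idle*: exactly its $X$- and $Y$-ends and starts are on-line. It is charged 1. The $X$-end cannot precede the $Y$-start, so each of these two starts follows a job of its own element.
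- The triple is *full*: all its ends and starts are on-line. It is charged 2.
- In every other case it is charged at least 3.

Read the tour starting from a spare job. Assign each $w\in X\cup Y$ to the template on which the earliest of its three jobs starts. That job does not follow a job of $w$. So this template is either $w$ itself, which is then charged 1, or a triple that is not idle.

Let $M$ be the set of full triples to which two elements are assigned. A triple outside $M$ is charged at least 1 plus its number of assigned elements. A triple in $M$ is charged one less than that. Hence $L\ge2q+2q-|M|$.

The triples of $M$ are disjoint in $X$ and $Y$, since each element is assigned only once. Suppose that $T,T'\in M$ share an element of $Z$. Let $j$ be the earliest job that starts on $T$ or $T'$, say on $T$. As $T$ is full, the predecessor $i$ of $j$ ends on $T$. If $i$ is a $Z$-job, it starts on $T'$, contradicting the choice of $j$. Otherwise $i$ belongs to an element assigned to $T$. The earliest job of that element starts on $T$ and is not later than $i$, which is again a contradiction. So the triples of $M$ are disjoint. □

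In the *threshold problem* each job has a numerical initial state and final state. A pair $(i,j)$ is compatible if the final state of $i$ exceeds the initial state of $j$, and the distances are the strict ones. If $a$ and $b$ equal the final and the initial states, we obtain the solvable matrix $\max\{a_i,b_j\}$ of [8].

**Lemma 7.2** *With arbitrary $a$ and $b$, the threshold problem is strongly NP-hard, even if no final state equals an initial state.*

Proof. In the construction above, number the templates of the triples and elements $1,\dots,4q$. For a job $j$ that is not spare, define the states as follows.

- The initial state is $4s(j)+2$ if its start is marked, and $4s(j)$ otherwise.
- The final state is $4t(j)+1$ if its end is marked, and $4t(j)+3$ otherwise.

Spare jobs get initial state $100q$ and final state $-1$, so they belong to no compatible pair. Among the other jobs, compatibility on a common template is unchanged. The only new compatible pairs are those with $t(i)>s(j)$.

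Let $\mu=4q+1$. For each job $j$ that is not spare, add $\mu\,t(j)$ to $a_j$ and $\mu\,s(j)$ to $b_j$. Let $c$ be the sum of the amounts added to $b$. The length of a tour is now $c$, plus its length measured with the old numbers, plus
$$\mu\sum_{(i,j)\text{ on-line}}\big(t(i)-s(j)\big).$$
So a tour of length at most $c+4q$ uses no new compatible pair, and Lemma 7.1 applies to it. The tour constructed in Lemma 7.1 has length $c+4q-\nu$. Hence this is the optimum. All numbers are polynomial in $q$. □

# 8 Proof of the Main Result and an Application

**Theorem 8.1** *Let $P$ be a fixed 0/1 matrix, and let $K$ be part of the input.*

*(a) If $P$ is rectangular, the flexible problem is solvable deterministically in $O(n\log n)$ time. In particular, so is the strict problem when $a_i\le b_j$ for all compatible pairs.*

*(b) If $P$ is rectangular, the strict problem with times in $\{0,\dots,W\}$ is solvable with probability at least $2/3$ in time polynomial in $n$ and $W$. For nonnegative rational times it has a randomized fully polynomial approximation scheme.*

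*(c) If $P$ is not rectangular, both problems are NP-hard to approximate within the factor $1+1/700$, even for times in $\{0,1,2,3\}$.*

Proof. (a) Sort the lists and build the chain graph and the options. Find a cheapest feasible choice by Lemma 5.2. Extract a patch by Lemma 4.3, perform it, and take an Euler tour. Compare the result with the solution with $\lambda=0$, if there is one.

(b) The first statement is Lemma 6.3. For the second, try all values of the largest time $V$ paid in an optimal tour. If $V=0$, replace all positive times by 1. Otherwise replace each time $v\le V$ by $\lfloor nv/(\varepsilon V)\rfloor$, and each larger time by $\lfloor n^2/\varepsilon\rfloor+1$. Solve the rounded instance exactly. For the correct $V$, its optimal tour avoids the large times and exceeds the true optimum by at most $\varepsilon V$. Since $V$ is at most the optimum, the claim follows.

(c) Every strict tour is a flexible solution. So by Lemma 7.1 both optima equal $4q-\nu$, which is at most $7\nu$. A solution within the factor $1+1/700$ would give at least $0.99\,\nu$ disjoint triples. Since $0.99>94/95$, the claim follows from [5]. □

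As an application, consider a machine with $r$ state variables, where $r$ is fixed. Each job has an initial and a final state in $\mathbb Q^r$. Comparing the final state of $i$ with the initial state of $j$, coordinate by coordinate, gives a word $\sigma\in\{<,=,>\}^r$. A *comparison rule* is a function $\varphi$ from these words to $\{0,1\}$. It defines the distances
$$d[i,j]=\begin{cases}a_i&\text{if }\varphi(\sigma)=1,\\ b_j&\text{otherwise.}\end{cases}$$
The rule is an *equality test* if there is a set $S$ of coordinates, possibly empty, such that $\varphi(\sigma)=1$ exactly when $\sigma$ has the symbol $=$ at every coordinate in $S$.

**Theorem 8.2** *Let $\varphi$ be a fixed comparison rule. If $\varphi$ or $1-\varphi$ is an equality test, its TSP has algorithms as in Theorem 8.1(b). Otherwise its TSP is strongly NP-hard.*

Proof. Let the times lie in $\{0,\dots,W\}$. Replace $(\varphi,a,b)$ by $(1-\varphi,\,W-a,\,W-b)$. This adds $W-a_i-b_j$ to $d[i,j]$, so all tour lengths change by the same amount. Hence $\varphi$ and $1-\varphi$ are equivalent for exact optimization.

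An equality test is the strict problem with $P=[1]$, where the templates are the restrictions of the states to $S$. The rounding argument for Theorem 8.1(b) works for any rule. This proves the first statement.

If $\varphi(<,\dots,<)\ne\varphi(>,\dots,>)$, use states whose $r$ coordinates are all equal, negated if necessary. Then Lemma 7.2 gives hardness. So assume that the two values agree. After complementing, we may assume that both are 0.

Suppose there are two final states and two initial states such that exactly three of the four pairs are compatible. Scale them into $[0,1]^r$, and represent template $k$ by their translates by $(2k,\dots,2k)$. States of different templates are then incompatible, and Theorem 8.1(c) gives hardness.

In the remaining case, two final states that are compatible with a common initial state are compatible with exactly the same initial states. If $\varphi\equiv0$, then $1-\varphi$ is an equality test. Otherwise let $S$ be the set of coordinates at which every accepted word has the symbol $=$.

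Let $p\notin S$, and take an accepted word $\sigma$ whose $p$-th symbol is $<$ or $>$. For any two final states that differ only in coordinate $p$, there is an initial state that gives the word $\sigma$ with both. So the two final states are compatible with the same initial states, and $\varphi$ does not depend on coordinate $p$. Thus $\varphi$ depends only on the coordinates in $S$, and it is the equality test on $S$. □

# 9 Conclusions

Among the patterns generated by a fixed compatibility matrix, the block pattern of [12] is the only one that is not APX-hard, assuming $\mathrm{NP}\not\subseteq\mathrm{BPP}$. It stays tractable, in the sense of Theorem 8.1, when jobs may change templates. In that setting the separable convex program of [12] gives way to the task of deleting at most one edge from each chain of a graph while keeping the graph connected.

For the flexible problem the classification is into $O(n\log n)$ time and APX-hardness. For the strict problem the positive side is randomized and pseudo-polynomial. Both limitations enter only through Lemma 6.1, where the sum of the levels is prescribed. A deterministic polynomial algorithm for that subproblem would remove both. We leave open whether one exists.
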